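\documentclass[10pt,letterpaper,twoside,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\ds}{\mathbf{d}}
\newcommand{\Gh}{\mathbf{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Accelerated Stabilization of Switched Linear MIMO Systems Without Measuring the Switching Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-time and fixed-time stabilization of continuous-time switched linear MIMO systems is studied when the state is measured exactly and the active mode is not measured. The switching signal has finitely many jumps on bounded intervals and is otherwise arbitrary. Under the matrix equations and inequalities of Labbadi, Polyakov and Efimov, their convergence and disturbance rejection estimates are recovered, with an arbitrarily small loss, by a memoryless mode-free feedback. These hypotheses are then replaced by a necessary one: some causal controller that knows the mode steers the states near the origin to zero with a bounded input, in a time independent of the switching. In that case a mode-free feedback with the same input bound attains the optimal worst-case settling time up to a factor $1+\eps$, and another one, locally bounded, ensures global fixed-time stability. These laws are time-periodic and discontinuous, and neither feature can be avoided in general. Their tolerance to measurement noise is estimated in terms of the switching frequency, with a nearly optimal exponent. If the modes are merely controllable, a mode-free law with unbounded gains still gives convergence in a prescribed time, with a transient that depends on the number of switches.
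\end{abstract}

\begin{IEEEkeywords}
Switched linear MIMO systems; Unmeasured switching; Finite-time and fixed-time stability; Homogeneous control; Time-optimal control.
\end{IEEEkeywords}

\section{Introduction}
A switched system moves between finitely many modes under the action of a switching signal~\cite{liberzon}. When this signal models faults, contacts or changes of the environment, it is neither chosen by the designer nor reported by a sensor. It is therefore important to know how much of the achievable performance depends on measuring it.

One measure of performance is the convergence time~\cite{bhat,orlov,polyakov2012}. For a single controllable linear plant, finite-time and nearly fixed-time regulators are obtained from controllability functions~\cite{korobov}, implicit Lyapunov functions~\cite{polyakov2016} and generalized homogenization~\cite{zimenko}. Labbadi, Polyakov and Efimov~\cite{lpe} carried this design over to switched linear MIMO plants. Their main theorem gives accelerated stabilization under arbitrary switching from three assumptions: the modes admit a common dilation, a system of linear matrix inequalities (LMIs) has a common solution, and the controller knows the active mode. Prescribed-time control by time-varying gains~\cite{song} has also been extended to switched systems, under a dwell-time condition adapted to the gain~\cite{ochoa}.

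An unmeasured mode is usually handled in one of two ways. The first treats it as a polytopic uncertainty, so that one controller must work for all convex combinations of the modes~\cite{blanchini}. This excludes a simple reversal of the control direction, because the convex hull then contains a plant with no input. The second estimates the mode, or searches for it, and requires the switching to be slow or of bounded average frequency~\cite{cheng,vu,battistelli}. In discrete time, fixed-time stabilizability has recently been characterized in~\cite{picchiotti}, with different criteria for mode-dependent and mode-independent feedback. See also~\cite{lima2025,lima2026} on the role of memory.

The construction below borrows from several methods for unknown plants. Periodic switching functions were used in~\cite{drakunov} for an unknown control direction. Nested Lyapunov level sets, assigned in turn to the members of a family, were used in~\cite{homockqai} for simultaneous stabilization. In funnel control, the gain may oscillate without end as the error approaches a prescribed boundary~\cite{berger}. In differential games, Kryazhimskii~\cite{kryazhimskii} showed that, under suitable conditions, strategies with full memory approach the result of nonanticipative strategies as the sampling step vanishes, provided that the disturbance lies in an $L^2$-compact set. The set of all switching signals is not precompact in $L^2$, and we seek one memoryless law that gives exact convergence for all of them.

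This paper shows that in continuous time the measurement of the mode can be dispensed with, and that no dwell time is needed in exchange. First, under the algebraic hypotheses of~\cite{lpe}, an explicit time-periodic discontinuous feedback that does not use the mode reproduces the finite-time, exponential and nearly fixed-time estimates of~\cite{lpe}, for the same disturbances and with an arbitrarily small loss (Theorem~\ref{thm:hom}). Second, both algebraic hypotheses are removed. If uniform finite-time steering with bounded inputs is possible at all with a measured mode, then it is possible without it, and the optimal settling time is attained up to a factor $1+\eps$ from every initial state. Global fixed-time stabilization is then possible too (Theorem~\ref{thm:opt}). Third, controllability of the modes is shown to be necessary and sufficient for mode-free convergence in a prescribed time, when the gains may be unbounded and the transient may depend on the number of switches (Theorem~\ref{thm:ctrb}). Fourth, with $k$ switches per unit time and no disturbance, the periodic laws retain semiglobal practical convergence under measurement noise of order $k^{-1-1/\nu}$, where $\nu\geq1$ is a free parameter (Theorem~\ref{thm:noise}). Finally, an example shows that time dependence and discontinuity are unavoidable, and that noise of order $k^{-1}$ can defeat every bounded controller. To our knowledge, the equality of the optimal settling times with and without mode measurement is new.

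Section~II states the problem and Section~III recalls the required notions and the theorem of~\cite{lpe}. The results are proved in Section~IV. Section~V contains analytical examples, and conclusions are drawn in Section~VI.

\subsection*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\Ball$ is its closed unit ball, and $\|x\|_P=\sqrt{x^\top Px}$ for $P\succ0$. The induced matrix norms are denoted in the same way.
\item $\sgn(y)=y/\|y\|$ for a vector $y\neq0$, and $\sgn(0)=0$.
\item $[a]_+=\max\{a,0\}$, and $\lfloor a\rfloor$, $\lceil a\rceil$ are the floor and the ceiling of $a\in\R$.
\item $\langle a\rangle=2^{\lfloor\log_2a\rfloor}$ is the largest integer power of two that does not exceed $a>0$.
\item $\overline{\mathrm{co}}$ is the closed convex hull and $I_n$ is the identity matrix.
\end{itemize}

\section{Problem Statement}
The plant is
\begin{equation}\label{eq:plant}
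\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t)+E_{\sigma(t)}\omega(t),
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and known matrices $A_j,B_j,E_j$, $j\in\Sigma=\{1,\dots,N\}$. The signal $\sigma$ belongs to the set $\cS$ of right-continuous maps $[0,\infty)\to\Sigma$ with finitely many jumps on each bounded interval. No bound on the number of jumps is assumed.

The disturbance $\omega$ is measurable and locally bounded. Given sets $\cD_j(x)$, it is \emph{admissible} if $\omega(t)\in\cD_{\sigma(t)}(x(t))$ for almost all $t$ with $x(t)\neq0$. The restriction is imposed along the solution, so state-dependent disturbances are covered.

A \emph{mode-free feedback} is a locally bounded Borel map $u(t,x)$. A solution of the closed loop is a locally absolutely continuous function that satisfies~\eqref{eq:plant} with a measurable input $v(t)\in\cK[u](t,x(t))$, where
\[
\cK[u](t,x)=\bigcap_{\delta>0}\overline{\mathrm{co}}\;u(t,x+\delta\Ball).
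\]
This class contains all Carath\'eodory and Filippov solutions. Hence solutions exist, and they can be continued while they stay in a compact subset of the domain~\cite{filippov}. Our estimates hold for every solution.

The goal is to find a mode-free feedback that performs, for all $\sigma\in\cS$, as well as the controllers that have access to $\sigma(t)$.

\section{Preliminaries}
\subsection{Stability Notions}
The word \emph{uniformly} refers to the initial time $t_0\geq0$, the signal $\sigma\in\cS$, the admissible disturbance and the solution. We write $x_0=x(t_0)$.

\begin{definition}(cf.~\cite{orlov,polyakov2012})
Let the origin be uniformly Lyapunov stable. It is \emph{uniformly finite-time stable} on an open set $\Omega\ni0$, with settling time $T:\Omega\to[0,\infty)$, if $x(t)=0$ for $t\geq t_0+T(x_0)$, uniformly, for every $x_0\in\Omega$. It is \emph{uniformly fixed-time stable} if moreover $\Omega=\R^n$ and $T$ is bounded. It is \emph{uniformly nearly fixed-time stable} if each neighborhood of the origin contains all solutions after a time that depends only on the neighborhood.
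\end{definition}

We shall use the following elementary fact.
\begin{itemize}
\item[(F)] Let $a<a'$, and let a locally absolutely continuous function $s$ satisfy $\dot s(t)\leq0$ for almost all $t$ with $a<s(t)<a'$. If $s\leq a$ at some instant, then $s\leq a$ afterwards.
\end{itemize}

\subsection{Homogeneous Stabilization with a Measured Mode}
Let $\ds(s)=\E^{s\Gh_\ds}$, where $P\Gh_\ds+\Gh_\ds^\top P\succ0$ and $P\succ0$. The canonical homogeneous norm is defined by $\|0\|_\ds=0$ and, for $x\neq0$, by
\[
\|\pi(x)\|_P=1,\qquad \pi(x)=\ds(-\ln\|x\|_\ds)x .
\]
It is continuous, positive definite, radially unbounded, and smooth outside the origin~\cite{polyakovbook}. We need the following Lyapunov inequality, which is the core of the main result of~\cite{lpe}.

\begin{theorem}(see~\cite[Theorems 6 and 7]{lpe})\label{thm:lpe}
Let the pairs $(A_j,B_j)$ be controllable, $\mu\geq-1$ and $0\leq\kappa<\rho$. Suppose that $\Gh_0$, $Y_{0,j}$, $X\succ0$ and $Y_j$ satisfy, for all $j\in\Sigma$,
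\begin{equation}\label{eq:G0}
A_j\Gh_0-\Gh_0A_j+B_jY_{0,j}=A_j,\qquad \Gh_0B_j=0,
\end{equation}
\begin{equation}\label{eq:LMI}
\begin{gathered}
A_{0,j}X+XA_{0,j}^\top+B_jY_j+Y_j^\top B_j^\top\\
\preceq-\rho(\Gh_\ds X+X\Gh_\ds^\top)\prec0,
\end{gathered}
\end{equation}
where $\Gh_\ds=I_n+\mu\Gh_0$, $K_{0,j}=Y_{0,j}(\Gh_0-I_n)^{-1}$ and $A_{0,j}=A_j+B_jK_{0,j}$. Put $P=X^{-1}$, $V(x)=\|x\|_\ds$, $\eta=\rho-\kappa$, and
\begin{equation}\label{eq:uj}
u_j(x)=K_{0,j}x+V(x)^{1+\mu}Y_jP\pi(x),\qquad u_j(0)=0 .
\end{equation}
Let $\cD_j(x)$ be the set of all $\omega$ such that
\begin{equation}\label{eq:dist}
\pi^\top P\ds(-\ln V)E_j\omega\leq\kappa V^\mu\,\pi^\top P\Gh_\ds\pi .
\end{equation}
Then, for $x\neq0$, $j\in\Sigma$ and $\omega\in\cD_j(x)$,
\begin{equation}\label{eq:decayV}
\nabla V^\top(A_jx+B_ju_j(x)+E_j\omega)\leq-\eta V^{1+\mu}.
\end{equation}
\end{theorem}

The feedback of~\cite{lpe} is $u=u_{\sigma(t)}(x)$. For $\mu<0$ its settling time is at most $\|x_0\|_\ds^{-\mu}/(-\mu\eta)$.

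\subsection{The Optimal Settling Time with a Measured Mode}
A \emph{strategy} assigns to each $\sigma\in\cS$ a measurable input $v_\sigma$, in such a way that $\sigma=\sigma'$ on $[0,t)$ implies $v_\sigma=v_{\sigma'}$ almost everywhere on $[0,t)$. For a given initial state, this describes any causal controller, static or dynamic, that knows the present and past modes.

\begin{definition}\label{def:C}
Let $0<\bar T\leq\infty$, and let $\beta:[0,\bar T)\to[1,\infty)$ be continuous and nondecreasing. For $0\leq\theta<\bar T$, the set $\cC_\beta(\theta)$ consists of the states $x(0)$ for which some strategy with $\|v_\sigma(t)\|\leq\beta(\theta-t)$ on $[0,\theta]$ gives $x(\theta)=0$ for all $\sigma\in\cS$, when $\omega=0$. For $\beta\equiv1$ and $\bar T=\infty$ we write $\cC_1(\theta)$, and put
\[
T_*(x)=\inf\{\theta\geq0:\ x\in\cC_1(\theta)\}\in[0,\infty].
\]
\end{definition}

Thus no causal controller with $\|u\|\leq1$ can guarantee a settling time below $T_*(x_0)$, even if it measures the mode.

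\section{Main Result}
It is convenient to measure Lyapunov functions in units of time.

\begin{definition}[Unit-rate Lyapunov function]\label{def:unit}
Let $\Omega\ni0$ be open, let $J=(\theta_-,\theta_+)$ be an open interval, possibly unbounded, and let $u_j:\Omega\to\R^m$, $j\in\Sigma$, be locally bounded Borel maps. A $C^1$ function $\Theta:\Omega\setminus\{0\}\to J$ is a \emph{unit-rate Lyapunov function} for these maps if
\begin{enumerate}
\item $\Theta(x)\to\theta_-$ as $x\to0$, and $\{0\}\cup\{\Theta\leq c\}$ is compact for every $c\in J$;
\item for all $x\in\Omega\setminus\{0\}$, $j\in\Sigma$, $v\in\cK[u_j](x)$ and $\omega\in\cD_j(x)$,
\begin{equation}\label{eq:unit}
\nabla\Theta(x)^\top(A_jx+B_jv+E_j\omega)\leq-1 .
\end{equation}
\end{enumerate}
\end{definition}

Nothing is assumed about the effect of $u_i$ on a mode $j\neq i$. Fix $\eps\in(0,1)$ and $\nu\geq1$. Let
\[
w(\theta)=\min\{1,\operatorname{dist}(\theta,\R\setminus J)\},
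\]
with $w\equiv1$ if $J=\R$. This function is $1$-Lipschitz on $\R$. For $\theta\in J$ define
\begin{align*}
q(\theta)&=\langle\eps w(\theta)/4\rangle,\\
\Delta(t,\theta)&=q(\theta)\Big(\Big\lfloor\frac{t+\theta}{q(\theta)}\Big\rfloor+1\Big)-(t+\theta),\\
\iota(t,\theta)&=1+\big(\lfloor\Delta(t,\theta)^{-\nu}\rfloor\bmod N\big).
\end{align*}
Here $\Delta>0$ is the distance from $t+\theta$ to the next point of the grid $q(\theta)\Z$. The proposed control is
\begin{equation}\label{eq:law}
u(t,x)=u_{\iota(t,\Theta(x))}(x),\qquad u(t,0)=0 .
\end{equation}
It is mode-free, and it is $1$-periodic in $t$ because $1\in q(\theta)\Z$.

The idea is as follows. The quantity $t+\Theta(x(t))$ does not increase while the selected law matches the active mode. Below each grid point lie infinitely many layers, to which the $N$ laws are assigned cyclically. Crossing $N$ consecutive layers upwards requires a jump of $\sigma$, so reaching the grid point would require infinitely many jumps.

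\begin{lemma}\label{lem:main}
Let $\Theta$ be a unit-rate Lyapunov function. For all $\sigma\in\cS$ and admissible disturbances, the solutions of~\eqref{eq:plant},~\eqref{eq:law} starting in $\Omega$ are forward complete, and the origin is invariant and uniformly stable. If $x_0\neq0$ and $\theta_0=\Theta(x_0)$, then, as long as $x(t)\neq0$,
\begin{equation}\label{eq:est}
\Theta(x(t))\leq\theta_0-(t-t_0)+\eps\max_{0\leq\tau\leq t-t_0}w(\theta_0-\tau).
\end{equation}
If $\theta_-=0$, the origin is uniformly finite-time stable on $\Omega$ with settling time $(1+\eps)\Theta(x_0)$.
\end{lemma}

\begin{IEEEproof}
Fix $t^*>t_0$ such that the solution exists and is nonzero on $[t_0,t^*]$. Put $s(t)=t+\Theta(x(t))$, $s_0=s(t_0)$, and
\[
M=\max_{t_0\leq t\leq t^*}w(s_0-t),\qquad Q=\langle\eps M/2\rangle .
\]
Let $b$ be the multiple of $Q$ in $[s_0+Q,s_0+2Q)$. Since $b<s_0+\eps M$, the estimate~\eqref{eq:est} at $t^*$ will follow from $s(t^*)<b$.

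\emph{1) The layers below $b$.} Choose $q_*\in(0,Q]$ such that $q(\Theta(y))\geq q_*$ for all $y$ in a neighborhood of the compact set $x([t_0,t^*])$. For integers $l\geq l_0=\lceil q_*^{-\nu}\rceil$ put $b_l=b-l^{-1/\nu}$, so that
\[
s_0\leq b-q_*\leq b_{l_0}<b_{l_0+1}<\dots<b .
\]
We claim that, for $t\in[t_0,t^*]$, $l\geq l_0$ and $q(\theta)\geq q_*$,
\begin{equation}\label{eq:layer}
b_l<t+\theta<b_{l+1}\ \Longrightarrow\ \iota(t,\theta)=1+(l\bmod N).
\end{equation}
Indeed, $|\theta-(s_0-t)|<\eps M$ gives $w(\theta)\leq2M$, and hence $q(\theta)\leq Q$. Both numbers are powers of two, so $b\in q(\theta)\Z$. Moreover $b-q(\theta)<t+\theta<b$. Therefore $\Delta(t,\theta)=b-t-\theta$ and $l<\Delta^{-\nu}<l+1$, which proves~\eqref{eq:layer}.

Suppose that $b_l<s(t)<b_{l+1}$ and $\sigma(t)=j=1+(l\bmod N)$. By~\eqref{eq:layer}, $u(t,\cdot)=u_j$ near $x(t)$, so $\cK[u](t,x(t))=\cK[u_j](x(t))$. By~\eqref{eq:unit}, $\dot s(t)\leq0$ at almost all such instants.

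\emph{2) Counting the jumps.} Let $\sigma$ have $k$ jumps in $(t_0,t^*)$, and suppose that $s(t^*)\geq b$. For $i=0,\dots,k+1$, let $\tau_i$ be the first instant at which $s=b_{l_0+Ni}$. These instants are strictly increasing, so $\sigma$ has a constant value $j$ on one of the $k+1$ intervals $(\tau_i,\tau_{i+1})$. Choose $l$ with
\[
l_0+Ni\leq l<l_0+N(i+1),\qquad 1+(l\bmod N)=j .
\]
Then $s(\tau_i)\leq b_l$ and $s(\tau_{i+1})\geq b_{l+1}$. This contradicts Step~1 and~(F), so~\eqref{eq:est} holds.

\emph{3) Stability.} The maximum in~\eqref{eq:est} is at most $w(\theta_0)+t-t_0$. Hence
\begin{equation}\label{eq:over}
\Theta(x(t))\leq\theta_0+\eps w(\theta_0)\in J .
\end{equation}
The right-hand side tends to $\theta_-$ as $x_0\to0$. If $x(t_1)=0$ and $x\neq0$ on $(t_1,t_2]$, then letting $t_0\downarrow t_1$ in~\eqref{eq:over} gives $\Theta(x(t_2))\leq\theta_-$, which is impossible. So the origin is invariant. The sets $\{0\}\cup\{\Theta\leq c\}$ are compact neighborhoods of the origin and shrink to it as $c\downarrow\theta_-$. Thus~\eqref{eq:over} gives completeness and uniform stability.

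If $\theta_-=0$, the maximum in~\eqref{eq:est} is at most $\theta_0$. Since $\Theta>0$, the solution vanishes by the time $t_0+(1+\eps)\theta_0$.
\end{IEEEproof}

The lemma removes the measurement of the mode from the design of~\cite{lpe}, with no additional matrix condition.

\begin{theorem}\label{thm:hom}
Let the conditions of Theorem~\ref{thm:lpe} hold and $\eps\in(0,1)$. Apply the control~\eqref{eq:law} with $u_j$ from~\eqref{eq:uj} and
\[
\Theta(x)=-\frac{\|x\|_\ds^{-\mu}}{\mu\eta}\ \ (\mu\neq0),\qquad
\Theta(x)=\frac{\ln\|x\|_\ds}{\eta}\ \ (\mu=0),
\]
where $J$ is the range of $\Theta$. Then $\|u(t,x)\|\leq\max_j\|u_j(x)\|$. For all $\sigma\in\cS$ and all disturbances satisfying~\eqref{eq:dist}, the origin is
\begin{itemize}
\item uniformly finite-time stable on $\R^n$ if $\mu\in[-1,0)$, with
\[
x(t)=0,\qquad t\geq t_0+(1+\eps)\frac{\|x_0\|_\ds^{-\mu}}{-\mu\eta};
\]
\item globally uniformly exponentially stable if $\mu=0$, with
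\[
\|x(t)\|_\ds\leq\E^{\eps\eta}\E^{-\eta(t-t_0)}\|x_0\|_\ds;
\]
\item uniformly nearly fixed-time stable if $\mu>0$, with
\[
\|x(t)\|_\ds\leq\Big[(1-\eps)\big(\|x_0\|_\ds^{-\mu}+\mu\eta(t-t_0)\big)\Big]^{-1/\mu}.
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
In each case $\nabla\Theta=\eta^{-1}V^{-1-\mu}\nabla V$. The maps $u_j$ are locally bounded, and continuous outside the origin. By~\eqref{eq:decayV}, $\Theta$ is a unit-rate Lyapunov function on $\Omega=\R^n$, so Lemma~\ref{lem:main} applies.

For $\mu<0$ we have $J=(0,\infty)$, and the last claim of the lemma gives the settling time. For $\mu=0$ we have $J=\R$, and the maximum in~\eqref{eq:est} equals one. For $\mu>0$ we have $J=(-\infty,0)$, and the maximum is at most $|\theta_0|+t-t_0$. Then
\[
|\Theta(x(t))|\geq(1-\eps)(|\theta_0|+t-t_0).
\]
Expressing $\Theta$ through $\|x\|_\ds$ gives the stated bounds.
\end{IEEEproof}

\begin{remark}
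As $\eps\to0$, these bounds tend to those obtained from~\eqref{eq:decayV} with a measured mode. The closed loop, however, is no longer time-invariant or homogeneous, and the control is discontinuous away from the origin. Proposition~\ref{prop:scalar} shows that time dependence and discontinuity are necessary.
\end{remark}

Conditions~\eqref{eq:G0} and~\eqref{eq:LMI} are only sufficient, and the settling time they certify need not be optimal. To remove both limitations, we build $\Theta$ from the sets of Definition~\ref{def:C}. Put $\bar A=\max_j\|A_j\|$.

\begin{lemma}\label{lem:sets}
The sets $\cC_\beta(\theta)$ are convex, symmetric, bounded and nondecreasing in $\theta$, and their diameter tends to zero as $\theta\to0$. A strategy that certifies $x(0)\in\cC_\beta(\theta)$ gives
\begin{equation}\label{eq:dp}
x(t)\in\cC_\beta(\theta-t),\qquad 0\leq t\leq\theta,\quad\sigma\in\cS .
\end{equation}
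If $T_*$ is finite near the origin, then for all $0\leq\theta'<\theta<\bar T$ there is $c>0$ such that
\begin{equation}\label{eq:strict}
\cC_\beta(\theta')+c\Ball\subset\cC_\beta(\theta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Linear combinations of strategies are strategies, which gives convexity and symmetry. Monotonicity follows by extending the input by zero, since $\beta$ is nondecreasing. The claims on the size follow from Gronwall's inequality in backward time. To obtain~\eqref{eq:dp}, apply the given strategy to the signals that agree with $\sigma$ on $[0,t)$, and shift time by $t$.

Let $L(\theta)$ be the linear span of $\cC_1(\theta)$. It is nondecreasing, so it equals a fixed subspace $L_0$ for all small $\theta>0$. Suppose that $\sup\{\theta:L(\theta)=L_0\}=4\tau<\infty$, and take $x\in\cC_1(5\tau)$. By~\eqref{eq:dp}, the state at time $2\tau$ lies in $\cC_1(3\tau)$. This is a bounded subset of $L_0=L(\tau)$, so it is contained in $c'\cC_1(\tau)$ for some $c'\geq1$. Concatenation of strategies gives $x\in c'\cC_1(3\tau)\subset L_0$. Hence $L(5\tau)=L_0$, a contradiction. Thus $L(\theta)=L_0$ for all $\theta>0$.

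If $T_*$ is finite near the origin, then $L_0=\R^n$, so $\cC_1(\theta)$ is a neighborhood of the origin for every $\theta>0$. Apply a strategy for $x\in\cC_\beta(\theta')$ from the initial state $x+y$. The state at time $\theta'$ has norm at most $\E^{\bar A\theta'}\|y\|$. For small $\|y\|$ it lies in $\cC_1(\theta-\theta')$, which proves~\eqref{eq:strict}.
\end{IEEEproof}

\begin{theorem}\label{thm:opt}
Consider the plant~\eqref{eq:plant} with $E_j=B_j$. The following statements are equivalent.
\begin{enumerate}
\item The optimal time $T_*$ with a measured mode is finite in a neighborhood of the origin.
\item For all $\eps>0$ and $\bar\omega\geq0$ there is a $1$-periodic mode-free feedback with $\|u\|\leq1+\bar\omega$ such that, under the disturbances $\|\omega\|\leq\bar\omega$, the origin is uniformly finite-time stable on an open set containing $\{T_*<\infty\}$, with settling time
\[
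T(x_0)\leq(1+\eps)\,T_*(x_0).
\]
\item For all $T>0$ and $\bar\omega\geq0$ there is a $1$-periodic mode-free feedback such that, under the disturbances $\|\omega\|\leq\bar\omega$, the origin is uniformly fixed-time stable with settling time at most $T$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Assume statement~1. Fix $\delta\in(0,1)$, and $\bar T$, $\beta$ as in Definition~\ref{def:C}. The first two steps combine a controllability function~\cite{korobov} with extremal aiming~\cite{krasovskii}.

\emph{1) Averaging in time.} Let $h(\theta,p)=\sup\{p^\top x:x\in\cC_\beta(\theta)\}$. Take $x\in\cC_\beta(\theta)$ and the constant signal $\sigma\equiv j$. The solution in~\eqref{eq:dp} satisfies
\[
x(t)=x+tA_jx+B_j\int_0^tv_\sigma(\tau)\,d\tau+O(t^2).
\]
Multiply by a unit vector $p^\top$ and take the supremum over $x$. As $t\downarrow0$, this gives
\begin{multline}\label{eq:support}
h(\theta,p+tA_j^\top p)\leq h(\theta-t,p)\\
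+t\beta(\theta)\|B_j^\top p\|+O(t^2),
\end{multline}
uniformly for $\theta$ in compact subsets of $(0,\bar T)$.

Let $\chi$ be a smooth probability density on $\R$ that is positive exactly on $(1-\delta,1)$. For $0<\theta<\bar T$ put
\[
\bar h(\theta,p)=\int\chi(a)h(a\theta,p)\,da=\int\frac{\chi(\tau/\theta)}{\theta}\,h(\tau,p)\,d\tau .
\]
The function $\bar h(\theta,\cdot)$ is finite and sublinear, so it is the support function of a compact convex set $\bar\cC(\theta)$. By the second formula, $\bar h$ and $\partial_\theta\bar h$ are jointly continuous. Integration by parts gives the Stieltjes integral
\[
\partial_\theta\bar h(\theta,p)=\int\frac{\tau\chi(\tau/\theta)}{\theta^2}\,d_\tau h(\tau,p).
\]
By~\eqref{eq:strict}, $h(\cdot,p)$ is strictly increasing for $p\neq0$. Hence $g(\theta)=\min_{\|p\|=1}\partial_\theta\bar h(\theta,p)$ is positive and continuous.

Write~\eqref{eq:support} at $a\theta$, use $h(a\theta-t,p)\leq h(a(\theta-t),p)$ and $\beta(a\theta)\leq\beta(\theta)$, and integrate against $\chi$. It follows that~\eqref{eq:support} holds for $\bar h$ as well. Let $y\in\bar\cC(\theta)$ satisfy $p^\top y=\bar h(\theta,p)$. Then
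\[
\bar h(\theta,p+tA_j^\top p)\geq\bar h(\theta,p)+tp^\top A_jy .
\]
Dividing by $t$ and letting $t\downarrow0$, we obtain
\begin{equation}\label{eq:face}
p^\top A_jy-\beta(\theta)\|B_j^\top p\|\leq-\partial_\theta\bar h(\theta,p).
\end{equation}

\emph{2) An implicit Lyapunov function.} Choose a smooth function $r>0$ on $(0,\bar T)$ with
\[
r(\theta)\leq\theta,\qquad |r'(\theta)|+\bar Ar(\theta)\leq\delta g(\theta).
\]
A locally finite sum of bump functions with small positive coefficients has these properties. Define
\[
F(\theta,x)=\max_{\|p\|=1}\big(p^\top x-\bar h(\theta,p)\big)-r(\theta).
\]
This function is continuous and strictly decreasing in $\theta$, and it tends to $\|x\|$ as $\theta\to0$. Let $\Omega$ be the open set of all $x$ such that $F(\theta,x)<0$ for some $\theta$. For $x\in\Omega\setminus\{0\}$, the equation $F(\theta,x)=0$ has a unique root $\vartheta(x)\in(0,\bar T)$. For $0<c<\bar T$, the set
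\[
\{0\}\cup\{\vartheta\leq c\}=\bar\cC(c)+r(c)\Ball
\]
is a compact neighborhood of the origin.

Near a root the maximum in $F$ is positive. It then equals $\|x-y\|$, where $y$ is the projection of $x$ onto $\bar\cC(\theta)$. The only maximizer is $p=(x-y)/\|x-y\|$, and $p^\top y=\bar h(\theta,p)$. By Danskin's theorem, $F$ is $C^1$ there. By the implicit function theorem, $\vartheta$ is $C^1$ and
\[
\nabla\vartheta(x)=\frac{p}{\partial_\theta\bar h(\theta,p)+r'(\theta)},\qquad\theta=\vartheta(x).
\]
The denominator lies in $(0,(1+\delta)\partial_\theta\bar h]$. Since $x=y+r(\theta)p$, inequality~\eqref{eq:face} gives
\[
p^\top A_jx-\beta(\theta)\|B_j^\top p\|\leq-(1-\delta)\,\partial_\theta\bar h(\theta,p).
\]
Put $\gamma=(1+\delta)/(1-\delta)$ and $\Theta=\gamma\vartheta$. Then
\[
\nabla\Theta^\top A_jx-\beta(\vartheta)\|B_j^\top\nabla\Theta\|\leq-1 .
\]
Define $u_j(0)=0$ and
\[
u_j(x)=-\big(\beta(\vartheta(x))+\bar\omega\big)\sgn\big(B_j^\top\nabla\Theta(x)\big).
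\]
Every $v\in\cK[u_j](x)$ satisfies
\[
\nabla\Theta^\top B_jv=-(\beta(\vartheta)+\bar\omega)\|B_j^\top\nabla\Theta\|,
\]
because either $u_j$ is continuous at $x$ or both sides vanish. Thus $\Theta$ is a unit-rate Lyapunov function with $J=(0,\gamma\bar T)$ and $\cD_j(x)=\bar\omega\Ball$. We apply the control~\eqref{eq:law} with $\delta$ in place of $\eps$. By Lemma~\ref{lem:main}, the settling time on $\Omega$ is $(1+\delta)\gamma\vartheta(x_0)$.

\emph{3) Proof of statement 2.} Take $\beta\equiv1$ and $\bar T=\infty$. If $x\in\cC_1((1-\delta)\theta)$, then $p^\top x\leq\bar h(\theta,p)$ for all $p$, so $F(\theta,x)<0$. Therefore $\{T_*<\infty\}\subset\Omega$ and $\vartheta\leq T_*/(1-\delta)$. The settling time is at most $\gamma^2T_*(x_0)$, and $\gamma^2\leq1+\eps$ for small $\delta$.

\emph{4) Proof of statement 3.} Take $\delta=1/3$ and $\bar T=T/4$, so that the settling time is less than $T$. It remains to choose $\beta$ with $\Omega=\R^n$. Let $0<\theta_1<\theta_2<\cdots$ tend to $\bar T$. By~\eqref{eq:strict}, $\cC_1(\theta_{l+1}-\theta_l)\supset c_l\Ball$ for some $c_l>0$. Steering to zero within the time $\theta_{l+1}-\theta_l$ shows that $\cC_\beta(\theta_{l+1})\supset\beta(\theta_l)c_l\Ball$. Hence, for $\|p\|=1$,
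\[
\bar h(\theta_{l+2},p)\geq\beta(\theta_l)\,c_l\int_{\theta_{l+1}/\theta_{l+2}}^1\chi(a)\,da .
\]
The factor that multiplies $\beta(\theta_l)$ is positive and independent of $\beta$. Choose $\beta$ so that the right-hand side is at least $l$ for every $l$. Then $l\Ball\subset\Omega$ for every $l$.

\emph{5) Necessity.} Assume statement~2 or~3 and let $\omega=0$. For each initial time, initial state and constant mode, select one maximal solution of the closed loop together with its input. Given $x_0$ and $\sigma$, concatenate the selected solutions at the jumps of $\sigma$. This defines a strategy. For $x_0$ near the origin, it steers $x_0$ to zero in a time independent of $\sigma$. By uniform stability and local boundedness of the periodic feedback, its inputs are bounded by a constant $c>0$ independent of $x_0$ and $\sigma$. By linearity, $T_*(x_0/c)<\infty$.
\end{IEEEproof}

\begin{remark}
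Step~5 applies equally to locally bounded mode-dependent laws $u_{\sigma(t)}(x)$. Hence any condition that ensures uniform finite-time stabilization by such a law, even locally, implies statements~2 and~3. This includes~\eqref{eq:G0},~\eqref{eq:LMI} with $\mu\in[-1,0)$, and Section~\ref{sec:four} shows that statement~1 is strictly weaker. The feedback of Theorem~\ref{thm:opt} is defined through the sets $\cC_\beta(\theta)$, and we make no claim about the cost of computing them.
\end{remark}

Statement~1 can fail even though all modes are controllable (Section~\ref{sec:nonuniform}). Convergence in a prescribed time is still possible in that case, if the layers are spread over the whole state space.

\begin{theorem}\label{thm:ctrb}
Let $E_j=B_j$, $t_0=0$ and $T>0$. If all pairs $(A_j,B_j)$ are controllable, then there is a mode-free feedback on $[0,T)\times\R^n$ with the following property. For all $k$, $R$ and $\bar\omega$ there is a constant $C(k,R,\bar\omega)$ such that
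\begin{equation}\label{eq:pt}
\|x(t)\|\leq C(k,R,\bar\omega)\,\E^{-1/(T-t)},\qquad0\leq t<T,
\end{equation}
whenever $\sigma$ has at most $k$ jumps in $(0,T)$, $\|x_0\|\leq R$ and $\|\omega\|\leq\bar\omega$. The input is bounded on $[0,T)$ along each such solution, and $C(k,R,0)\to0$ as $R\to0$. The feedback does not depend on $k$, $R$ or $\bar\omega$. Conversely, if some pair is not controllable, no controller achieves~\eqref{eq:pt}.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} For each $j$ separately, there are $K_{0,j}$ and $G_j$ such that $A_{0,j}=A_j+B_jK_{0,j}$ satisfies
\[
A_{0,j}G_j-G_jA_{0,j}=A_{0,j},\qquad G_jB_j=0
\]
(cf.~\cite{zimenko}). Indeed, in Brunovsk\'y coordinates one takes $G_j=\operatorname{diag}(1-d,\dots,-1,0)$ on each chain of $d$ integrators. Choose $K_j$ and $P_j\succ0$ with
\[
P_j(A_{0,j}+B_jK_j)+(A_{0,j}+B_jK_j)^\top P_j\preceq-4P_j .
\]
Let $\lambda_0\geq\max\{2,\,2T\max_j\|G_j\|_{P_j}\}$, and put
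\[
\lambda(t)=\frac{\lambda_0}{(T-t)^2},\qquad\Lambda_j(t)=\E^{-G_j\ln\lambda(t)} .
\]
Then $\Lambda_jA_{0,j}=\lambda A_{0,j}\Lambda_j$ and $\Lambda_jB_j=B_j$. The norms of $\Lambda_j^{\pm1}$ are bounded by a polynomial in $1/(T-t)$.

Fix a strictly decreasing sequence $(a_l)_{l\in\Z}$ in $(1,2)$. For $l\in\Z$ and $j=j_l=1+(l\bmod N)$ define
\begin{align*}
W_l(t,x)&=c_l\,\E^{a_l/(T-t)}\|\Lambda_j(t)x\|_{P_j},\\
U_l(t,x)&=K_{0,j}x+\lambda K_j\Lambda_jx-[l]_+\sgn(B_j^\top P_j\Lambda_jx).
\end{align*}
Since $a_{l+1}<a_l$, the ratio $W_{l+1}/W_l$ is bounded on $[0,T)\times(\R^n\setminus\{0\})$. Starting from $c_0=1$ and proceeding in both directions, choose $c_l>0$ so that $W_{l+1}\leq W_l/2$ for all $l$. The feedback is $u(t,0)=0$ and, for $x\neq0$,
\[
u(t,x)=U_{\ell(t,x)}(t,x),\quad\ell(t,x)=\min\{l:W_l(t,x)<2\}.
\]
It is locally bounded, since $\ell$ is locally bounded from above. It equals $U_l$ on the open set $\{1<W_l<2\}$, because $W_{l-1}>2$ there.

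Suppose that $\sigma=j=j_l$, $[l]_+\geq\bar\omega$ and $1<W_l<2$. Then $z=\Lambda_jx$ satisfies
\[
\dot z=\lambda A_{0,j}z+B_j(v-K_{0,j}x+\omega)-\frac{2}{T-t}G_jz
\]
with $v\in\cK[U_l](t,x)$. Consequently,
\begin{align*}
z^\top P_j\dot z&\leq\Big(-2\lambda+\frac{2\|G_j\|_{P_j}}{T-t}\Big)\|z\|_{P_j}^2\\
&\quad+(\bar\omega-[l]_+)\|B_j^\top P_jz\|\leq-\lambda\|z\|_{P_j}^2 .
\end{align*}
As $a_l<\lambda_0$, this gives $\dot W_l\leq0$. By~(F), the inequality $W_l\leq1$ persists while the mode $j_l$ is active.

Choose $l$ such that $[l]_+\geq\bar\omega$ and $W_l(0,\cdot)\leq1$ on $R\Ball$. At the start of each interval of constancy of $\sigma$, raise the index by less than $N$ so that it corresponds to the active mode. This does not increase the value of $W$. It follows that
\[
W_{l'}(t,x(t))\leq1\ \text{ on }[0,T),\qquad l'=l+N(k+1).
\]
Since $a_i>1$, each of the numbers
\[
C_i=\sup\{\E^{1/(T-t)}\|x\|:\ W_i(t,x)\leq1\}
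\]
is finite, and~\eqref{eq:pt} holds with $C_{l'}$. Near the solution we have $\ell\leq l'$, and the linear gains grow polynomially in $1/(T-t)$. So the input is bounded.

Finally, $W_{i+1}\leq W_i/2$ gives $C_i\leq C_{i+1}/2$. If $\bar\omega=0$, we may let $l\to-\infty$ as $R\to0$, and then $C_{l'}\to0$.

\emph{Necessity.} Under a constant signal, the uncontrollable part of the state obeys an autonomous linear equation. It cannot tend to zero in finite time from a nonzero value.
\end{IEEEproof}

As is usual in prescribed-time control~\cite{song}, the gains in Theorem~\ref{thm:ctrb} are unbounded as $t\to T$, and nothing is claimed about disturbances acting after $T$.

We now return to the periodic law~\eqref{eq:law} and let it act on a noisy measurement, so that $v(t)\in\cK[u](t,x(t)+\xi(t))$. Its layers are arbitrarily thin, but a signal with few jumps involves only the thick ones. The margin $\gamma$ below can always be obtained by multiplying $\Theta$ and $J$ by $\gamma$.

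\begin{theorem}\label{thm:noise}
Let $\omega=0$, and let $\Theta$ be a unit-rate Lyapunov function that satisfies~\eqref{eq:unit} with $-\gamma<-1$ on the right-hand side. For all $\theta_1<\theta_2$ in $J$ there is $c>0$ with the following property. Suppose that $\sigma$ has at most $k\geq1$ jumps in each interval $[t,t+1)$, that $\theta_1\leq\Theta(x_0)\leq\theta_2$, and that the measurable noise satisfies
\[
\|\xi(t)\|\leq c\,k^{-1-1/\nu}.
\]
Then~\eqref{eq:est} holds as long as $\Theta(x(t))\geq\theta_1$. The level $\theta_1$ is reached by the time $t_0+\Theta(x_0)-\theta_1+\eps$, and afterwards the solution stays in $\{0\}\cup\{\Theta\leq\theta_1+\eps w(\theta_1)\}$.
\end{theorem}

\begin{IEEEproof}
Take $\theta_3\in J$ with $\theta_3>\theta_2+\eps w(\theta_2)$, and put $H=\lceil\theta_2-\theta_1+1\rceil$. The set $Z=\{\theta_1\leq\Theta\leq\theta_3\}$ is compact in $\Omega\setminus\{0\}$. By uniform continuity, local boundedness of $u_j$ and $\gamma>1$, there are $\delta_0,L,q_*>0$ such that, for $x\in Z$ and $\|y-x\|\leq2\delta_0$,
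\[
|\Theta(y)-\Theta(x)|\leq L\|y-x\|,\qquad q(\Theta(y))\geq q_*,
\]
and $\nabla\Theta(x)^\top(A_jx+B_jv)\leq-1$ for all $j$ and $v\in\cK[u_j](y)$.

Let $\|\xi\|\leq\delta\leq\delta_0$, and suppose that $x(t)\in Z$ on $[t_0,t^*]$ with $t^*\leq t_0+H$. We follow the proof of Lemma~\ref{lem:main} with this $q_*$, which satisfies $q_*\leq q(\theta_0)\leq Q$. Apply~\eqref{eq:layer} at the points near $x(t)+\xi(t)$. It shows that $\dot s\leq0$ at almost all instants at which $\sigma=1+(l\bmod N)$ and
\[
b_l+L\delta<s<b_{l+1}-L\delta .
\]
There are at most $kH$ jumps, so Step~2 uses only layers with
\[
l+1\leq l_0+N(kH+1)\leq c_1k,\qquad c_1=l_0+N(H+1).
\]
Their widths are at least $\nu^{-1}(c_1k)^{-1-1/\nu}$. If $2L\delta$ is smaller than this number, the reduced layers are nonempty and Step~2 gives~\eqref{eq:est} at $t^*$. This fixes $c$.

By~\eqref{eq:over}, the solution cannot reach the level $\theta_3$ while it is in $Z$. By~\eqref{eq:est}, it cannot remain in $Z$ for longer than $\Theta(x_0)-\theta_1+\eps<H$. This proves the first two claims. If $\Theta(x(t))>\theta_1$ at a later time, apply~\eqref{eq:over} from the last previous instant at which $\Theta=\theta_1$.
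\end{IEEEproof}

\section{Examples}
\subsection{Reversal of the Control Direction}
Consider the scalar plant
\begin{equation}\label{eq:scalar}
\dot x=(-1)^\sigma u,\qquad\sigma\in\{1,2\}.
\end{equation}
Conditions~\eqref{eq:G0},~\eqref{eq:LMI} hold with $\Gh_0=0$, $Y_{0,j}=0$, $X=\rho=1$ and $Y_j=-(-1)^j$. For $\mu=-1$ and $\kappa=0$, Theorem~\ref{thm:hom} gives the relay
\[
u(t,x)=-(-1)^{\iota(t,|x|)}\sgn(x).
\]
Its settling time is at most $(1+\eps)|x_0|$, however often the sign of the input changes, while $T_*(x_0)=|x_0|$. The average of the two modes is $\dot x=0$, so no design for the convex hull of the modes applies. This plant also marks the limits of the results.

\begin{proposition}\label{prop:scalar}
For the plant~\eqref{eq:scalar} the following holds.
\begin{enumerate}
\item No mode-free feedback that is continuous in $(t,x)$ for $x\neq0$ makes the origin uniformly attractive.
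\item No time-invariant mode-free feedback makes the origin attractive for both constant signals.
\item Let a causal controller map the measurement $x+\xi$ to an input with $|u|\leq1$. For all $x_0$ and all integers $k\geq1$, there are a signal with at most $k$ jumps in each interval $[t,t+1)$ and a noise with $|\xi|\leq2/k$ such that $|x(t)-x_0|\leq2/k$ for all $t\geq0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) Fix $x_0>0$ and $T>0$. Let $\sigma_k$ switch at the multiples of $1/k$, and let $x_k$ be a corresponding solution. On $[0,T]$, and until $x_k$ leaves $[x_0/2,2x_0]$, the functions $x_k$ have a common Lipschitz constant. So the inputs $u(t,x_k(t))$ are uniformly bounded and equicontinuous. Pairing consecutive intervals of constancy shows that $x_k(t)-x_0\to0$ uniformly. Thus $x_k(T)>x_0/2$ for large $k$.

2) For small $x>0$ the interval $\cK[u](x)$ does not contain zero, since otherwise $x$ would be an equilibrium. By upper semicontinuity and connectedness, it lies on the same side of zero for all $x$ in some interval $(0,\delta)$. In one of the two modes, all solutions then increase while they are in $(0,\delta)$.

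3) Let $v$ be the response of the controller to the constant measurement $x_0$. On each interval $[i/k,(i+1)/k)$ choose a constant mode for which the increment of $x$ under $v$, multiplied by $x(i/k)-x_0$, is nonpositive. By induction, $|x(i/k)-x_0|\leq1/k$. Hence $|x(t)-x_0|\leq2/k$, and the noise $\xi=x_0-x$ produces the assumed measurement.
\end{IEEEproof}

By item~3, the exponent $-1-1/\nu$ in Theorem~\ref{thm:noise} cannot be replaced by any exponent greater than $-1$. In particular, no positive noise level can be tolerated uniformly over all of $\cS$.

\subsection{A Plant for Which the LMIs Are Infeasible}\label{sec:four}
Let $x=(y,z)\in\R^2\times\R^2$, $\dot y=H_\sigma z$ and $\dot z=(-1)^\sigma u$, where
\begin{gather*}
H_1=\begin{bmatrix}2&-1\\1&0\end{bmatrix},\qquad
H_2=\begin{bmatrix}0&-1\\1&2\end{bmatrix},\\
H_3=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad
H_4=\begin{bmatrix}1&0\\-2&1\end{bmatrix}.
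\end{gather*}
The upper left block of~\eqref{eq:LMI} requires $p^\top H_jX_{21}p<0$ for all $p\neq0$, where $X_{21}$ is the lower left block of $X$. Take $p_1=(0,\sqrt2)^\top$, $p_2=(\sqrt2,0)^\top$, $p_3=(1,-1)^\top$ and $p_4=(1,1)^\top$. Then $\sum_jp_jp_j^\top H_j=0$, so $\sum_jp_j^\top H_jX_{21}p_j=0$. Hence~\eqref{eq:LMI} is infeasible for all $\mu$ and $\rho>0$.

Nevertheless, Theorem~\ref{thm:opt} applies. For convex weights $\alpha_j$,
\begin{multline*}
\det\sum_j\alpha_jH_j=2(\alpha_1+\alpha_2)^2+2(\alpha_3+\alpha_4)^2\\
-(\alpha_1-\alpha_2)^2-(\alpha_3-\alpha_4)^2>0 .
\end{multline*}
So, for $y\neq0$, the convex hull of the vectors $H_j^\top y$ does not contain zero. Separation and a partition of unity give a smooth map $\varphi:\R^2\to\frac12\Ball$ and $c>0$ such that
\[
y^\top H_j\varphi(y)\leq-c,\qquad\tfrac14\leq\|y\|\leq8,\quad j=1,\dots,4 .
\]
Start from $\|y\|\leq1$, $\|z\|\leq1$. A controller that knows the mode can make $z-\varphi(y)$ decay linearly to zero on $[0,1]$, and keep it at zero afterwards. Since $\|z\|\leq2$ and $\|H_j\|\leq3$, we have $\|y(1)\|\leq7$. At some fixed time $T_1$ we then have $\|y\|\leq1/4$ and $\|z\|\leq1/2$, and the input is bounded uniformly in $\sigma$.

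The plant is invariant under the scaling $(t,y,z,u)\mapsto(t/2,y/4,z/2,u)$. Repeating the procedure therefore brings the state to zero at time $2T_1$ with the same input bound. By linearity, $T_*$ is finite near the origin. So this plant admits mode-free fixed-time stabilization with any prescribed bound on the settling time.

\subsection{Controllable Modes Without a Uniform Input Bound}\label{sec:nonuniform}
Let $\dot x_1=(-1)^\sigma x_2$ and $\dot x_2=u$, with $\sigma\in\{1,2\}$. Both modes are controllable, so Theorem~\ref{thm:ctrb} applies. Let $\sigma$ switch at the multiples of $T/(k+1)$, and put $S(t)=\int_0^t(-1)^{\sigma(\tau)}d\tau$. Then $|S|\leq T/(k+1)$. If $x(T)=0$, integration by parts gives $x_1(0)=\int_0^TS(t)u(t)\,dt$, and hence
\[
\sup_{0\leq t<T}|u(t)|\geq(k+1)\,|x_1(0)|/T^2 .
\]
Thus $T_*(x)=\infty$ whenever $x_1\neq0$. The input bound in Theorem~\ref{thm:ctrb} must depend on the number of switches, even if the mode is measured.

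\section{Conclusions}
For continuous-time switched linear MIMO systems with an exactly measured state and locally finitely many switches, measuring the mode does not enlarge the class of plants that can be stabilized uniformly in finite time with bounded inputs. Within that class, it does not improve the infimum of the worst-case settling time either. A time-periodic discontinuous selection among the mode-dependent laws recovers the estimates of the homogeneous design, and the same selection applied to an implicit Lyapunov function built from the controllable sets is nearly time-optimal. With unbounded gains and signal-dependent transients, controllability of the modes suffices for prescribed-time convergence. The price of not measuring the mode is a tolerance to measurement noise that, in general, must decrease as the switching frequency grows.

\end{document}
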